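# A Sharp Phase Transition between Positional and Semantic Learning under Gradient Flow in Dot-Product Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A tied low-rank attention layer can fit a sequence task through token positions or through token content. The global minimizer of its training loss is predicted to jump from one mechanism to the other as the sample size grows. Which mechanism is found by training from a random initialization has remained open. We answer this question for full-batch gradient flow on $n=\alpha d$ samples, for a weak target, strong positional encodings and large fixed $\alpha$. With softly clipped queries and keys, we prove that the outcome is decided by the sign of a scalar $\Delta$, given in closed form. The flow always learns the positional mechanism first. If $\Delta>0$ it keeps this mechanism forever, even when a semantic minimum has lower loss. If $\Delta<0$ it waits for a time of order $\log d/|\Delta|$ and then switches to the semantic mechanism in bounded time. The test error of the trained model is therefore discontinuous at a sharp sample complexity, which is not the one where the two minima exchange order. Without weight decay and with at least four tokens, the transition can run backwards, so that more data destroys semantic learning. Switching off the positional encodings early in training removes the trap. For unclipped softmax we prove the same selection rule from vanishing initialization, outside an arbitrarily narrow window.

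## 1 Introduction

Whether abilities of attention models emerge through true phase transitions is hard to decide from experiments. Cui, Behrens, Krzakala and Zdeborová [1] proposed a model in which the question can be posed exactly. Its loss has a *positional* minimum, aligned with the positional encodings, and a *semantic* minimum, aligned with the weights of the target. Replica and message-passing calculations predict that the two exchange order at a critical sample complexity.

This is a statement about the landscape. The experiments that confirm it start the optimizer at the positional encodings or at the unknown target weights. Runs from random weights reach one minimum, the other, or neither, and [1] closes by asking when an optimizer reaches each of them. Without an answer, one does not know whether a model trained in the ordinary way undergoes a transition at all.

The difficulty is one of scales. Both overlaps start at order $d^{-1/2}$, so the choice between mechanisms takes a time of order $\log d$, beyond the reach of dynamical mean-field theory. Uniform convergence holds at all times, but at fixed $\alpha$ its error is of order one. That error dwarfs the initial overlaps and blurs any threshold.

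Our contributions are the following.

- We prove that gradient flow from a random initialization of constant scale has a **sharp, discontinuous transition**, and we locate it exactly at finite $\alpha$ (Theorem 5.1). Next to the threshold there is a phase in which training always misses the better minimum.
- We show that semantic attention **emerges abruptly in training time**, after a positional plateau of length $\Theta(\log d/|\alpha-\alpha_{\rm d}|)$ near the threshold $\alpha_{\rm d}$.
- We find an **inverse transition**, at which the test error jumps up as data is added (Corollary 5.2).
- We give a **schedule that reaches the semantic minimum** without knowledge of the target (Theorem 5.3).

Section 2 reviews related work and Section 3 defines the model. Section 4 characterizes the threshold, Section 5 states the results, and Section 6 describes their limits. All proofs are in the appendices.

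## 2 Related work

**Phase transitions in attention.** Besides [1], transitions in sample complexity have been derived with statistical physics methods for copy heads [2] and for head specialization [3]. These concern posteriors or minimizers. Replica formulas for non-convex generalized linear models are proved in [4]. The closest dynamical work is that of Arnaboldi et al. [5], who study the competition between the two mechanisms under one-pass SGD. There the dynamics follows the population loss, whereas our threshold depends on reusing a finite dataset.

**Full-batch dynamics with linearly many samples.** The idea that learning begins when the Hessian acquires an informative unstable direction is developed for phase retrieval in [6]. Montanari and Wang [7] compute such a spectral threshold rigorously for two-layer networks after $O(1)$ steps. They leave its link to the dynamics on logarithmic time scales as an open problem. We prove a link of this kind, on both sides of the threshold, in the attention model. Kovačević et al. [8] prove recovery of a truncated quadratic single-index model in $O(\log d)$ steps from small initialization, when $n/d$ is a large enough constant.

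**Tools.** We use uniform convergence of landscapes [9], in a Wasserstein form close to [10]. We identify minimizers with limits of message passing, following [11, 12]. Our use of random signs is adapted from [13], and we combine it with the classical cone and graph-transform arguments of hyperbolic dynamics.

## 3 Tied low-rank attention model

**Input data model.** A sentence $x\in\mathbb R^{L\times d}$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries. The positional encodings are $\mathbf p=ap^\top$, where $a\in\mathbb R^L$ is a unit vector with zero sum. For $L=2$ this is the choice $p_1=-p_2$ of [1]. We write
$$P=|p|^2/\sigma^2,\qquad e_p=p/|p|,\qquad \nu=L-1,\qquad \Pi=I_L-\mathbf 1\mathbf 1^\top/L .$$

**Tied attention.** For $Q\in\mathbb R^d$ let
$$f_Q(x)=\mathtt S\big((x+\mathbf p)Q/\sqrt d\big)(x+\mathbf p),\qquad \mathtt S(h)=\mathrm{softmax}\big(\varphi(h)\varphi(h)^\top\big).$$
Here $\varphi(t)=K\tanh(t/K)$ acts entrywise and $K\in[1,\infty]$. The case $K=\infty$, with $\varphi(t)=t$, is the dot-product layer of [1, Section 5]. Finite $K$ softly clips the queries and keys, and is an instance of the general model of [1].

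**Target function.** The labels are
$$f_\star(x)=\big[(1-\omega)\,\mathtt S(xQ_\star/\sqrt d)+\omega A\big]x,\qquad Q_\star=\tfrac\rho\sigma\sqrt d\,e_\star,\qquad A=\tfrac1L(\mathbf 1\mathbf 1^\top+\chi\rho^2\Pi),$$
where $e_\star\perp e_p$ is a unit vector. Thus $\omega$ weights the positional part and $\rho$ sets the strength of the target. Put $\beta=1-\omega$ and $B=\beta+\chi\omega$.

**Training.** With $n=\alpha d$ independent sentences, the loss and test error of [1] are
$$\mathcal L(Q)=\sum_{i=1}^n\frac{\|f_\star(x_i)-f_Q(x_i)\|^2}{2d}+\frac\lambda2|Q|^2,\qquad \epsilon_g=\frac{\mathbb E_x\|f_\star(x)-f_Q(x)\|^2}{dL}.$$
We use the units $w=\sigma Q/(\rho\sqrt d)$ and $R(w)=2L^2\mathcal L/(n\sigma^2\rho^4)$, and study
$$\dot w=-\nabla R(w),\qquad w(0)\sim\mathcal N(0,s^2I_d/d). \tag{1}$$
Decompose $w=\theta e_\star+ye_p+v$ with $v\perp e_\star,e_p$. We call $\theta$ the semantic overlap and $y$ the positional overlap.

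The tokens are nearly orthogonal, so $R$ is close to
$$\tilde R(w)=\frac1n\sum_i\ell(z_i(w);u_i)+\mu|w|^2,\qquad \mu=\frac\Lambda\alpha,\qquad \Lambda=\frac{L^2\lambda}{\sigma^4\rho^2},$$
where
$$\ell(z;u)=\frac{L^2}{\rho^4}\big\|\mathtt S(\rho z)-\beta\,\mathtt S(\rho u)-\omega A\big\|^2,\qquad z_i(w)=\theta u_i+y(g_i+\sqrt P a)+G_iv .$$
The vectors $u_i,g_i\in\mathbb R^L$ and the matrices $G_i\in\mathbb R^{L\times(d-2)}$ are the independent standard Gaussian components of $x_i/\sigma$. The function $\ell$ is even in $z$ and even in $u$.

**Assumption 3.1.** The numbers $L\ge2$, $\chi\ge1$, $s>0$ and $P>2\nu(\nu+2)(\nu+3)$ are fixed, and $(\omega,\mu)\in\mathcal K=[0,1]\times[0,2P]$.

"With high probability" (w.h.p.) refers to $d\to\infty$ with all other parameters fixed.

## 4 Closed-form characterization of the threshold

**Weak-target landscape.** Let $X=\theta^2$, $Y=y^2$, $Z=|v|^2$, $q=X+Y+Z$ and $M=PY$. As $\rho\to0$, the population loss converges, up to an additive constant, to
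$$F=\nu(\nu+3)q^2+(2\nu+5)qM+M^2-2B(\nu q+M)-2\nu(\nu+2)\beta X+\mu q. \tag{2}$$
With $D=P^2+(2\nu+5)P+\nu(\nu+3)$, its positional and semantic critical points are $\pm w_P=\pm\sqrt{Y_P}\,e_p$ and $\pm w_S=\pm\sqrt{(X_S)_+}\,e_\star$, where
$$Y_P=\frac{2B(P+\nu)-\mu}{2D},\qquad X_S=\frac{2\nu B+2\nu(\nu+2)\beta-\mu}{2\nu(\nu+3)} .$$
The curvature of $F$ at $w_P$ along $e_\star$ is $2\Delta_0$, with
$$\Delta_0=\frac{B(5P^2+\nu P)+\mu\,(P^2+(\nu+\frac52)P)}{D}-2\nu(\nu+2)\beta. \tag{3}$$

**Finite sample complexity.** Let $K<\infty$ and $\tau=1/\alpha$, and let $u,g,\xi$ be independent $\mathcal N(0,I_L)$ vectors. Given $(\theta,y)$ and unknowns $(\kappa,Z)$, set $V=\tau/\kappa$ and
$$\zeta=\theta u+y(g+\sqrt Pa)+\sqrt Z\xi,\qquad z=\arg\min_{z'}\Big\{\ell(z';u)+\frac{|z'-\zeta|^2}{2V}\Big\},\qquad b(\zeta;u)=\nabla\ell(z;u).$$
Consider the equations and the potential
$$\kappa=2\mu+\mathbb E\,\mathrm{div}_\zeta b,\qquad Z=\frac{\tau\,\mathbb E|b|^2}{\kappa^2},\qquad \Phi(\theta,y)=\mu(\theta^2+y^2+Z)+\mathbb E\,\ell(z;u). \tag{4}$$
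They are a fixed-overlap form of the replica-symmetric equations of [1].

**Proposition 4.1.** *Let $\rho$ be small, $K<\infty$, and then $\alpha$ large. For $(\theta,y)$ near $w_P$, the equations (4) have a unique solution near $(\kappa,Z)=(2\partial_ZF,0)$. The function $\Phi$ is smooth in $(\theta,y,\omega,\mu,\tau)$ and even in $\theta$. The minimum of $R$ over $v$ in a fixed small ball converges in probability to $\Phi(\theta,y)$, and the minimizer satisfies $|v|^2\to Z$. The same holds near $w_S$ when it is a nondegenerate minimum of $F$, and there $\Phi$ is also even in $y$.*

Minimizing over $y$ near $\sqrt{Y_P}$, we define
$$h(\theta^2)=\min_y\Phi(\theta,y),\qquad \Delta(\omega,\mu,\tau)=h'(0). \tag{5}$$
As $\tau\to0$ and then $\rho\to0$, $\Delta$ tends to $\Delta_0$ together with its derivatives in $(\omega,\mu)$. The *positional solution* is the minimizer of $\Phi(0,\cdot)$. The *semantic solution* is the minimizer of $\Phi$ near $w_S$, and it has $y=0$. The test error of each is $\sigma^2\rho^4L^{-3}\,\mathbb E\,\ell(\zeta;u)$.

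## 5 Positional-to-semantic phase transition under gradient flow

**Selection of the mechanism.** Let $\bar w$ be the minimizer of $\tilde R$ near $w_P$ subject to $\theta=0$.

**Theorem 5.1.** *Under Assumption 3.1 there are $\rho_0,c,C>0$ with the following property. For every $\rho\le\rho_0$ and $K<\infty$ there is $\alpha_0$ such that, for all $\alpha\ge\alpha_0$ and $(\omega,\mu)\in\mathcal K$, the following holds w.h.p.*

1. *If $\Delta>0$, the flow (1) converges to a strict local minimizer of $R$ within $o(1)$ of $\pm\bar w$, and $\sup_{t\ge0}|\theta(t)|=o(1)$. The limit has the overlaps and test error of the positional solution, up to sign and $o(1)$.*

2. *If $\Delta<0$, the flow converges to a strict local minimizer $w_\infty$ with the overlaps and test error of the semantic solution, up to sign and $o(1)$. For every small $\eta>0$ there are a constant $W$ independent of $d$ and times $T_1\le C\log d$ and $T_2$ with*
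$$\frac{c\log d}{|\Delta|}\le T_2-T_1\le\frac{C\log d}{|\Delta|},$$
*such that $\theta=o(1)$ on $[0,T_1]$, the flow is within $\eta$ of $\pm\bar w$ on $[T_1,T_2]$, and it is within $\eta$ of $w_\infty$ after time $T_2+W$.*

3. *If $\Delta\le c$, the semantic minimizer exists. Both $R$ and $L^3\epsilon_g/(\sigma^2\rho^4)$ are smaller there than at $\bar w$ by at least $c$.*

By part 3 the transition at $\Delta=0$ is discontinuous, and for $0<\Delta\le c$ training ends in the worse of the two minima. This trapped phase is wide. Take $L=2$ and $P$ large. To leading order, the semantic minimum is the lower one when $\mu<6\beta-2B$, but the flow finds it only when $\mu<6\beta-5B$. For a purely semantic target and large $\Lambda$, training thus needs about four times more data than the comparison of minima suggests.

**The threshold in sample complexity.** Let $\omega_{\rm d}$ be the unique zero of $\Delta(\cdot,0,0)$. At fixed $\lambda$, the relevant function of $\alpha$ is $\Delta(\omega,\Lambda/\alpha,1/\alpha)$.

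**Corollary 5.2.** *Fix $\rho\le\rho_0$ and $K<\infty$.*

1. *Let $\Lambda$ be large and $\alpha\ge\Lambda/(2P)$. For each $\omega<\omega_{\rm d}$ there is a threshold $\alpha_{\rm d}$ such that the flow ends positional for $\alpha<\alpha_{\rm d}$ and semantic for $\alpha>\alpha_{\rm d}$. For $\omega>\omega_{\rm d}$ it ends positional at every such $\alpha$.*

2. *Let $\lambda\ge0$ be arbitrary, and suppose $\Gamma=(\Lambda\partial_\mu\Delta+\partial_\tau\Delta)(\omega_{\rm d},0,0)\ne0$. For $\omega$ near $\omega_{\rm d}$ with $\Gamma\cdot(\omega_{\rm d}-\omega)>0$, there is exactly one threshold among large $\alpha$, and*
$$\alpha_{\rm d}\sim\frac{\Gamma}{(\omega_{\rm d}-\omega)\,\partial_\omega\Delta}\qquad(\omega\to\omega_{\rm d}).$$
*As $\alpha$ increases, the outcome changes from positional to semantic if $\Gamma>0$, and from semantic to positional if $\Gamma<0$.*

3. *As $\rho\to0$ and then $P\to\infty$, at the point $(\omega_{\rm d},0,0)$,*
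$$\partial_\mu\Delta\to1,\qquad \frac{\partial_\tau\Delta}{1-\omega_{\rm d}}\to\frac{500+503\nu-32\nu^2-68\nu^3}{50(\nu+2)}. \tag{6}$$

*In parts 1 and 2 the zero of $\Delta$ is simple, so the plateau has length $\Theta(\log d/|\alpha-\alpha_{\rm d}|)$ near $\alpha_{\rm d}$.*

The right side of (6) is positive for $L=2,3$ and negative for $L\ge4$. The transition therefore exists with no weight decay at all, where it is caused only by fitting sample noise. For $L\ge4$, large $P$ and small $\rho$, it is then inverted: crossing $\alpha_{\rm d}$ upwards makes the test error jump up.

**Reaching the semantic minimum.**

**Theorem 5.3.** *Restrict $(\omega,\mu)$ to a compact subset of $\mathcal K$ on which $w_S$ is a nondegenerate local minimum of $F$. This condition holds wherever $F(w_S)<F(w_P)$. Let $\rho$ be small, $K<\infty$, and then $\alpha$ large. Run (1) with $\mathbf p$ replaced by $0$ for time $C\log d$, then restore $\mathbf p$. W.h.p. the flow converges to the semantic minimizer.*

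The trap is thus a property of the optimizer. One run with this schedule and one without suffice to find the lower of the two minima.

**Unclipped softmax.**

**Theorem 5.4.** *Let $K=\infty$ and $\eta>0$. Restrict $(\omega,\mu)$ to a compact subset of $\mathcal K$ on which $\Delta_0\neq0$. Let $\rho$ be small and then $\alpha$ large. W.h.p. over the data, the following event has probability tending to one as $s\to0$. The flow converges to a point within $\eta$ of $\pm w_P$ if $\Delta_0>0$, and within $\eta$ of $\pm w_S$ if $\Delta_0<0$.*

## 6 Limitations

The theorems require a weak target, a large fixed $\alpha$, and strong collinear encodings ($P>24$ when $L=2$). They do not establish the phase diagram at the numerical parameters used in [1]. The exact threshold and the time scales are proved only for finite $K$. For $K=\infty$ the curvature of the loss is unbounded, and we obtain only Theorem 5.4. We treat rank one and continuous time, and we do not determine the constant in the plateau length.

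## Conclusion

In this model, semantic attention emerges through a true phase transition of the trained network. The transition is set by the loss of stability of the positional mechanism, and the ordering of the minima does not locate it. Extending the result to small $\alpha$ and to higher rank are the natural next problems.

## Appendix A: The landscape

**Conventions.** Let $\delta_d=\log d/\sqrt d$. Constants multiplying powers of $d$ may depend on all fixed parameters. Exponents of $d$, and constants multiplying $\log d$, depend only on $L,\chi,P,s$.

We fix a reference point of $\mathcal K$ and let $F$ denote (2) at that point. Every argument covers all $(\omega,\mu)$ in a neighbourhood of the reference point, so the uniform statements follow by compactness.

We work in a ball $\mathcal B$ so large that $F$-trajectories from $|w|\le2s$ stay at distance at least $2$ from its boundary, with a margin in energy. It contains all critical points of $F$.

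**Derivation of (2).** As $\rho\to0$, the function $\ell$ converges with all derivatives to
$$\ell_0=\|zz^\top\Pi-\beta uu^\top\Pi-\chi\omega\Pi\|^2 .$$
The convergence is dominated by polynomials, uniformly in $K$. Formula (2) follows from the Gaussian moments
$$\mathbb E|z|^2|\Pi z|^2=\nu(\nu+3)q^2+(2\nu+5)qM+M^2,\qquad \mathbb E|\Pi z|^2=\nu q+M,$$
$$\mathbb E\langle z,u\rangle\langle\Pi z,\Pi u\rangle=\nu q+M+\nu(\nu+2)X .$$
Writing $k=\partial_ZF=2\nu(\nu+3)q+(2\nu+5)M-2\nu B+\mu$, we have
$$\partial_XF=k-2\nu(\nu+2)\beta,\qquad \partial_YF=k+P\big((2\nu+5)q+2M-2B\big).$$
The flow of $F$ is $\dot\theta=-2\theta\,\partial_XF$, $\dot y=-2y\,\partial_YF$, $\dot v=-2kv$.

On the *equator* $\theta=y=0$, a positive radius $r=|v|$ tends to $r_\infty$, where
$$r_\infty^2=\frac{(2\nu B-\mu)_+}{2\nu(\nu+3)} .$$
There we define the growth rates $\gamma_p(r)=-2\partial_YF$ and $\gamma_s(r)=-2\partial_XF$.

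**Lemma A.1.**

(a) *On the equator, $e_p$ is an eigenvector of $-\nabla^2F$ with eigenvalue $\gamma_p(r)$, which decreases in $r$. All other eigenvalues are at most $\gamma_s(r)$. For $r\le r_\infty$ we have $\gamma_p(r)>\max(\gamma_s(r),0)$.*

(b) *At $w_P$, the vector $e_\star$ is an eigenvector of $\nabla^2F$ with eigenvalue $2\Delta_0$, and the other eigenvalues are positive. Every trajectory with $\theta=0$ and $y>0$ converges to $w_P$. Moreover*
$$h_0(X):=\min_{Y\in\mathbb R}F(X,Y,0)=F(w_P)+\Delta_0X-\frac{(8\nu+25)P^2}{4D}X^2 .$$

(c) *If $F(w_S)<F(w_P)$, then $w_S$ is a nondegenerate minimum. If $\Delta_0\le0$, then $F(w_S)<F(w_P)$ and $|w_S|>|w_P|$, and the only critical points with $F\le F(w_P)$ are $\pm w_P$ and $\pm w_S$.*

*Proof.* (a) The remaining eigenvalues are $\gamma_s$, $-2k$ and the radial one, which is at most $-2k\le\gamma_s$. For $r\le r_\infty$ we have $r^2\le B/(\nu+3)$. Hence
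$$\gamma_p+2k\ge\frac{2PB}{\nu+3}>4\nu(\nu+2)\beta=\gamma_s+2k .$$
If $r_\infty>0$, then $k\le0$ and so $\gamma_p>0$. Otherwise $\gamma_p(0)=2(2B(P+\nu)-\mu)>0$.

(b) The formula for $h_0$ and the identity $k(w_P)=\Delta_0+2\nu(\nu+2)\beta>0$ are direct computations. A critical point with $Y,Z>0$ would satisfy $k=\partial_YF=0$. This gives $\nu q+5M+\mu=0$, which is impossible. So the critical points with $\theta=0$ are $0$, the equatorial sphere of radius $r_\infty$, and $\pm w_P$. By (a), $|y|$ grows near the first two. This proves convergence to $w_P$, and shows that the other critical points in $\{\theta=0\}$ have $F>F(w_P)$.

(c) Suppose $\min F<F(w_P)$. Then $\beta>0$, since otherwise $F$ depends on $X$ and $Z$ only through $X+Z$. A critical point with $X>0$ has $k=2\nu(\nu+2)\beta>0$, hence $Z=0$. If also $\partial_YF=0$, then $h_0'(X)=0$ and $F=\max h_0\ge F(w_P)$. Therefore the global minimizers are $\pm w_S$, with $\partial_YF>0$, and they are nondegenerate.

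If $\Delta_0\le0$, then $h_0'<0$ on $X>0$. This gives $\min F<F(w_P)$ and excludes critical points with $X,Y>0$. Finally,
$$\big(2\nu(\nu+3)+(2\nu+5)P\big)Y_P=\Delta_0+2\nu(\nu+3)X_S,$$
so $Y_P<X_S$. ∎

**Lemma A.2.** *Let $\varepsilon>0$. Take $(\omega,\mu)$ near the reference point, $\rho$ small, and then $\alpha\ge\alpha_0(\varepsilon,\rho,K)$. W.h.p., uniformly on $\mathcal B$,*
$$|\nabla R(w)-\nabla F(w)|\le\varepsilon|w| .$$
*If $K<\infty$, then also $\|\nabla^2R-\nabla^2F\|\le\varepsilon$, and $R-\tilde R$ is $O(\delta_d)$ in $C^2(\mathcal B)$. The lemma also holds for $P=0$.*

*Proof.* W.h.p. all entries of $x_ix_i^\top/d-\sigma^2I$, $x_i\mathbf p^\top/d$ and $\mathbf p\mathbf p^\top/d$ are $O(\delta_d)$. So $R-\tilde R$ is an average of products of two attention weights, with coefficients $O(\delta_d)$. These products are even in $z$ and have gradient $O(|z|)$. For $K<\infty$ all their derivatives are bounded. Since the stacked data matrix has operator norm $O(\sqrt n)$, it suffices to treat $\tilde R$.

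For an orthonormal frame $U\in\mathbb R^{d\times4}$, let $W(U)$ be the 2-Wasserstein distance between the empirical law of $x_iU/\sigma$ and the standard Gaussian law. Its mean tends to zero. It is $n^{-1/2}$-Lipschitz in the standardized data, and w.h.p. $C$-Lipschitz in $U$. Gaussian concentration and a union bound over an $\alpha^{-1/2}$-net of size $(C\alpha)^{2d}$ give, w.h.p.,
$$\sup_UW(U)\le\varepsilon_\alpha:=C\sqrt{\log\alpha/\alpha}. \tag{7}$$

Given $w$ and a unit vector $e$, choose $U$ whose span contains $e_\star,e_p,w,e$. Then $\langle e,\nabla\tilde R(w)\rangle/|w|$ is an integral against this empirical law. So is $\langle e,\nabla^2\tilde R(w)e\rangle$. The integrands form locally equicontinuous families with uniform quadratic growth, the second one when $K<\infty$. By (7) the integrals converge uniformly to their population values as $\alpha\to\infty$. For small $\rho$ these are close to the corresponding values for $F$. ∎

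## Appendix B: Proof of Proposition 4.1 and the soft mode

Here $K<\infty$, so $\ell$ has bounded derivatives of all orders. Fix a small box $\mathcal N$ around $w_P$, a product of balls in $\theta$, $y$ and $v$. By Lemmas A.1 and A.2, $\nabla^2\tilde R\succeq c$ on $e_\star^\perp$ throughout $\mathcal N$. The block of $\nabla^2\tilde R$ coupling $e_\star$ to $e_\star^\perp$ can be made as small as we wish. Near a nondegenerate $w_S$ the whole Hessian is positive, and the proof of the proposition is the same.

**Solving the equations.** For small $V$, the map $b$ is smooth and uniformly Lipschitz. Gaussian expectations are smooth in the variance $Z\ge0$. At $\tau=0$ the solution is $Z=0$ and $\kappa=2\mu+\mathbb E\operatorname{tr}\nabla^2\ell$, which is close to $2k>0$. The Jacobian of the system there is triangular with unit diagonal. The implicit function theorem gives a smooth solution for small $\tau$.

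Evenness of $\Phi$ in $\theta$ and in $y$ follows from the evenness of $\ell$ in $u$ and in $z$. At $\tau=0$, $\Phi$ is the population loss. Hence $h-h(0)$ converges with its derivatives to $h_0-h_0(0)$ as $\tau\to0$ and then $\rho\to0$. In particular we may assume
$$h''<0\quad\text{on the range of }\mathcal N. \tag{8}$$

**Identifying the minimizer.** If $Z=0$, then $b=0$ almost surely and $v=0$ is the minimizer. Otherwise take a deterministic $v^0$ with $|v^0|^2=Z$, put $b^{-1}=0$, and iterate
$$\xi_i^j=G_iv^j+Vb_i^{j-1},\qquad b_i^j=b\big(\theta u_i+y(g_i+\sqrt Pa)+\xi_i^j;\,u_i\big),$$
$$v^{j+1}=-\frac1\kappa\Big[\frac1n\sum_iG_i^\top b_i^j-(\kappa-2\mu)v^j\Big].$$
This is approximate message passing with Lipschitz nonlinearities. We use its state evolution [14, 15], in the following form.

> For any fixed number of steps, the empirical law of $(u_i,g_i,(\xi_i^j)_j)$ converges in probability, in 2-Wasserstein distance. In the limit, $(\xi^j)_j$ is centered Gaussian and independent of $(u,g)$, with $\mathrm{Cov}(\xi^j,\xi^l)=Z_{jl}I_L$. Here $Z_{jl}=\lim\langle v^j,v^l\rangle$ and $Z_{j+1,l+1}=\tau\kappa^{-2}\mathbb E\langle b^j,b^l\rangle$. The same holds jointly for two runs that share the matrices $G_i$.

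By (4), $Z_{jj}=Z$ for all $j$, so the memory coefficients above are the required ones. Also
$$Z-Z_{j,j+1}=\tfrac12\tau\kappa^{-2}\,\mathbb E|b^j-b^{j-1}|^2\le L\tau\kappa^{-2}\,\mathrm{Lip}(b)^2\,(Z-Z_{j-1,j}),$$
which is a contraction for small $\tau$.

The field $z_i$ at $v^j$ equals the proximal point of step $j$ plus $V(b_i^j-b_i^{j-1})$. Therefore
$$\nabla_v\tilde R(v^j)=\kappa(v^j-v^{j+1})+O\Big(\big(\tfrac1n\textstyle\sum_i|b_i^j-b_i^{j-1}|^2\big)^{1/2}\Big).$$
This tends to zero as $d\to\infty$ and then $j\to\infty$. By strong convexity in $v$, the iterates approach the minimizer, and state evolution gives its value and norm. This proves Proposition 4.1. ∎

Let $\bar w(\theta)$ minimize $\tilde R$ in $\mathcal N$ at fixed $\theta$, so that $\bar w=\bar w(0)$. Put $H_d(\theta)=\tilde R(\bar w(\theta))$. Then
$$\nabla\tilde R(\bar w(\theta))=H_d'(\theta)e_\star ,$$
and $|\bar w'(\theta)-e_\star|$ is as small as we wish. The reduced functions have bounded second derivatives, so Proposition 4.1 gives
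$$H_d(\theta)\to h(\theta^2)\quad\text{in }C^1. \tag{9}$$

Convergence in $C^1$ does not exclude tiny spurious minima, and $\nabla^2R$ is not Lipschitz uniformly in $d$. The next lemma deals with this.

**Lemma B.1.** *Suppose $\Delta\ne0$. There is $\eta_0>0$ such that w.h.p. the following holds on the ball $|w-\bar w|\le\eta_0$. If $\Delta>0$, then $\nabla^2R$ is bounded below by a positive constant. If $\Delta<0$, then $\nabla^2R\succeq-3|\Delta|$, and for one unit vector $e$ depending only on the data,*
$$\langle e,\nabla^2R\,e\rangle\le-|\Delta|,\qquad \nabla^2R\succeq0\ \text{ on }e^\perp .$$

*Proof.* For small fixed $t$ let $v_1=(\bar w(t)-\bar w(0))/t$. Then $\langle v_1,e_\star\rangle=1$ and $v_1$ is close to $e_\star$. Let $\bar H$ be the average of $\nabla^2\tilde R$ on the segment from $\bar w(0)$ to $\bar w(t)$. By (9),
$$\bar Hv_1=\frac{H_d'(t)-H_d'(0)}t\,e_\star=\big(2\Delta+O(t^2)+o(1)\big)e_\star .$$

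We claim that the fields $z_i(v_1)$ have light tails, uniformly in $t$. Run the iteration jointly at the two minimizers of $\Phi$ with $\theta=0$ and $\theta=t$, and call the Gaussian fields $\xi_i$ and $\xi_i'$. Their difference is asymptotically Gaussian with variance $O(t^2)$, because $\bar w(\cdot)$ is Lipschitz. The parameters $y$ and $V$ are Lipschitz in $\theta$, and the proximal map is Lipschitz in its argument and in $V$. So, up to an error that vanishes in mean square with the number of iterations,
$$|z_i(v_1)|\le C\big(1+|u_i|+|g_i|+|\xi_i'-\xi_i|/t\big).$$
The limiting law of the right side has a fourth moment bounded independently of $t$. Hence for every fixed $m$, w.h.p.,
$$\frac1n\sum_i|z_i(v_1)|^2\,\mathbf 1\{|z_i(v_1)|>m\}\le C/m^2 .$$

Since $\nabla^2\ell$ is bounded and Lipschitz, splitting the samples at level $m$ gives, for all $w,w'$,
$$\big|(\nabla^2\tilde R(w)-\nabla^2\tilde R(w'))v_1\big|\le C\big(m|w-w'|+1/m\big).$$
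Given $\eta'>0$, choose $m$ large and then $t,\eta_0$ small. We obtain $|\nabla^2R(w)v_1-2\Delta e_\star|\le\eta'$ on the ball.

Write a vector as $t'v_1+x$ with $x\perp e_\star$. Its quadratic form is at least
$$(2\Delta-2\eta')t'^2-2\eta'|t'||x|+c|x|^2 .$$
Taking $\eta'$ much smaller than $|\Delta|$ gives both lower bounds. Finally let $e=v_1/|v_1|$. Then $\langle e,\nabla^2R\,e\rangle\le(2\Delta+2\eta')/|v_1|^2\le-|\Delta|$ when $\Delta<0$. The Hessian is positive on $e^\perp$ because $e$ is close to $e_\star$. ∎

## Appendix C: Proof of Theorem 5.1

For a unit vector $e$, put $J(\xi)=\langle\xi,e\rangle^2-|\xi_\perp|^2$, where $\xi_\perp$ is the part of $\xi$ orthogonal to $e$.

**Lemma C.1.** *Suppose two trajectories of a gradient flow stay in a convex set on which the negative Hessian $\mathsf A$ satisfies $\mathsf A_{ee}\ge\max(\gamma,\lambda_{\max}(\mathsf A|_{e^\perp}))$. If their difference has $J(\xi(0))>0$, then $J(\xi(t))\ge e^{2\gamma t}J(\xi(0))$. The same holds for tangent vectors.*

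*Proof.* We have $\dot\xi=\bar{\mathsf A}\xi$, where the average $\bar{\mathsf A}$ over the segment satisfies the same hypothesis. By symmetry the cross terms cancel, so
$$\dot J=2\bar{\mathsf A}_{ee}\langle\xi,e\rangle^2-2\langle\xi_\perp,\bar{\mathsf A}\xi_\perp\rangle\ge2\bar{\mathsf A}_{ee}J. \qquad∎$$

**Choice of constants.** Let $\gamma=\gamma_p(r_\infty)$ and $\gamma'=\max(\gamma_s(r_\infty),0)<\gamma$. Fix $\eta_1>0$ with
$$(\gamma'+2\eta_1)(\tfrac12+\eta_1)<\tfrac12(\gamma-\eta_1). \tag{10}$$
Let $\mathcal U=\{|\theta|\le\delta,\ |y|\le\delta,\ |v|\le r_\infty+\delta\}$. By Lemmas A.1(a) and A.2, we can choose $\delta$ and then $\varepsilon$ so that the following hold for both $R$ and $\tilde R$.

- **(U1)** On $\mathcal U$, the hypothesis of Lemma C.1 holds with $e=e_p$ and rate $\gamma-\eta_1$. The block of $\mathsf A$ coupling $e_p$ to $e_p^\perp$ has norm at most $\eta_1$.
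- **(U2)** On $\mathcal U\cap\{|v|\ge r_\infty-2\delta\}$, we have $\mathsf A\preceq\gamma'+\eta_1$ on $e_p^\perp$.
- **(U3)** In $\mathcal U$, the gradient field points outwards at $|y|=\delta$. It points towards radius $r_\infty$ at $|v|=r_\infty+\delta$, and also at $|v|=r_\infty-\delta$ if $r_\infty>0$.

Let $T_0$ be a constant time at which the equatorial $F$-trajectory from radius $s$ is within $\delta/4$ of radius $r_\infty$. We decrease $\varepsilon$ again after fixing $T_0$. By Gronwall's inequality, $w(t)$ then stays as close as we wish to that trajectory up to time $T_0$.

**Step 1: leaving the equator.** Condition on the data and on all coordinates of $w(0)$ except $y(0)$. Consider two values of $y(0)$ in $[-\delta_d,\delta_d]$ that differ by $t'$. Up to time $T_0$, the averaged Hessian between the two trajectories is arbitrarily close to a matrix having $e_p$ as an eigenvector. So their difference satisfies $J\ge ct'^2$ at time $T_0$.

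If both trajectories remain in $\mathcal U$ for a further time $t$, Lemma C.1 gives $|t'|\le Ce^{-(\gamma-\eta_1)t}$. The density of $y(0)$ is $O(\sqrt d)$. Let $T$ be the first time after $T_0$ at which $\max(|\theta|,|y|)=\delta/2$. By (U3) the flow cannot leave $\mathcal U$ through $|v|$, so w.h.p.
$$T\le T_0+\frac{(\frac12+\eta_1)\log d}{\gamma-\eta_1}. \tag{11}$$

**Step 2: a comparison flow.** The *slice flow* is the gradient flow of $\tilde R$ restricted to $e_\star^\perp$. Call its vector field $\mathsf f$, and let $\mathsf r=-\nabla R-\mathsf f$ on $e_\star^\perp$. Let $w^0(t)$ be the slice trajectory from $w(0)-\theta(0)e_\star$, and define the segment
$$\Sigma=\big(w^0(T_0)+\mathbb Re_p\big)\cap\mathcal U .$$

We claim that w.h.p.
$$|\mathsf r|\le C\delta_d \tag{12}$$
at $\bar w$, along $w^0$ up to time $T_0$, and along all slice trajectories from $\Sigma$ up to time $(\log d)^{3/2}$, while these are in $\mathcal B$.

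To see this, condition on $w(0)$, on $(g_i,G_i)$ and on the pairs $\{u_i,-u_i\}$. Since $\ell$ is even in $u$, all the points listed are now fixed, while the signs of the $u_i$ remain independent and uniform. At such a point,
$$\langle e_\star,\nabla\tilde R\rangle=\frac1n\sum_i\langle\nabla\ell(z_i;u_i),u_i\rangle$$
is a Rademacher sum with coefficients at most $C|u_i|/n$. By Hoeffding's inequality it exceeds $\delta_d$ with probability at most $e^{-c\log^2d}$. The family has two parameters and Lipschitz constant $e^{O(\log^{3/2}d)}$, so a union bound over a net applies. Lemma A.2 bounds $\nabla(R-\tilde R)$, which proves (12).

In particular $|w(T_0)-w^0(T_0)|\le C\delta_d$.

**Step 3: the semantic overlap stays small.** Move $\Sigma$ by the slice flow from time $T_0$, discarding points when they reach $|y|=\delta$. By (U1) and Lemma C.1, chords and tangents of the surviving curve have $J>0$. By (U3), exits are transversal and occur only at $|y|=\delta$. So the stopped value of $y$ is continuous along $\Sigma$ and runs from $-\delta$ to $\delta$. The surviving curve is therefore a smooth graph
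$$\{ye_p+\psi_t(y):|y|<\delta\},\qquad |\psi_t'|\le1 .$$

For $t\in[T_0,T]$, let $w^\sharp(t)$ be the point of this graph with the same $y$ as $w(t)$. Put $\xi=w-w^\sharp$, which is orthogonal to $e_p$. Then
$$\dot w=\mathsf f(w^\sharp)+\bar{\mathsf A}\xi+\mathsf r(w^\sharp).$$
The moving graph is carried by $\mathsf f$, so
$$\dot\xi=(\bar{\mathsf A}\xi+\mathsf r)-(e_p+\psi_t')\,\langle e_p,\bar{\mathsf A}\xi+\mathsf r\rangle .$$
By (U3), $|v(t)|\ge r_\infty-\delta$. As long as $|\xi|\le\delta$, conditions (U1), (U2) and (12) give
$$\frac{d}{dt}|\xi|\le(\gamma'+2\eta_1)|\xi|+C\delta_d .$$
With (10) and (11), this yields $|\xi|\le d^{-c_1}$ on $[T_0,T]$ for some $c_1>0$. Hence $|\theta|\le d^{-c_1}$ there, and $|y(T)|=\delta/2$.

**Step 4: arrival at the positional point.** Since $R$ is even, we may assume $y(T)>0$. By Lemmas A.1(b) and A.2, the slice trajectory from $w^\sharp(T)$ comes close to $w_P$ in bounded time. It then converges exponentially to $\bar w$, by strong convexity on the slice.

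By (12) and Gronwall's inequality, the true flow stays within $Cd^{-c_1}e^{C(t-T)}$ of this trajectory. Set $T_1=T+c_2\log d$ with $c_2$ small. Then for some $c_3>0$,
$$|w(T_1)-\bar w|\le d^{-c_3},\qquad \sup_{t\le T_1}|\theta(t)|\le d^{-c_3}. \tag{13}$$

If $\Delta>0$, then $R$ is strongly convex near $\bar w$ by Lemma B.1, and $|\nabla R(\bar w)|\le C\delta_d$ by (12). So the flow stays within $o(1)$ of $\bar w$ and converges to the unique minimizer there. With Proposition 4.1, this proves part 1.

**Step 5: length of the plateau.** Let $\Delta<0$ and $\eta\le\eta_0$. Let $T_2$ be the first time after $T_1$ at which $|w-\bar w|=\eta$. Until then, Lemma B.1 gives
$$\frac d{dt}|w-\bar w|\le3|\Delta|\,|w-\bar w|+C\delta_d .$$
By (13), $T_2-T_1\ge c\log d/|\Delta|$.

For the upper bound, condition on the data. Fix a deterministic $T_*=C\log d$ that exceeds $T_1$ w.h.p. With $\phi_t$ the flow map and $\pi_0$ the initial density, $w(T_*)$ has density
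$$\pi(w)=\pi_0(\phi_{-T_*}w)\exp\int_0^{T_*}\operatorname{tr}\nabla^2R(\phi_{-t}w)\,dt .$$
On $\mathcal B$, the Hessian of $R$ is bounded by a constant depending only on $F$. Both $\log\pi_0$ and $\operatorname{tr}\nabla^2R$ are $d^3$-Lipschitz there for large $d$. Hence there is $\iota=d^{-C}$ such that
$$\pi(w')\ge\pi(w)/3\qquad\text{whenever } w\in\phi_{T_*}(\{|w|\le2s\})\text{ and }|w'-w|\le\iota .$$

Let $\mathcal E$ be the set of points of $\phi_{T_*}(\{|w|\le2s\})$ whose trajectories stay within $\eta$ of $\bar w$ for a time $T'$. By Lemmas B.1 and C.1, $\mathcal E$ meets each line parallel to $e$ in a set of diameter at most $b_0=2\eta e^{-|\Delta|T'}$.

The translates $\mathcal E+2jb_0e$ with $0\le j\le\iota/(2b_0)$ are thus disjoint. Each has at least one third of the probability of $\mathcal E$. So that probability is at most $6b_0/\iota$, which is $o(1)$ for $T'=C\log d/|\Delta|$. Since $|\Delta|$ is bounded, w.h.p. $T_2\le T_*+T'\le C\log d/|\Delta|$.

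**Step 6: descent to the semantic point.** We may assume $\Delta_0\le0$ at the reference point, since otherwise $\Delta>0$ on its neighbourhood. For $w\in\mathcal N$ with overlap $\theta$,
$$|\nabla\tilde R(w)|\ge\max\big\{c|w-\bar w(\theta)|,\ |H_d'(\theta)|-C|w-\bar w(\theta)|\big\}.$$
By (8) and $\Delta<0$, we have $h'<0$ throughout. So by (9), $|\nabla R|$ is bounded below on $\mathcal N$ outside any fixed ball around $\bar w$.

In moving from distance $\eta/2$ to distance $\eta$, the flow therefore lowers $R$ by a constant. As $R(w(T_1))=R(\bar w)+o(1)$, the flow stays at a positive distance from $\pm\bar w$ after time $T_2$.

On the remaining sublevel set, Lemmas A.1(c) and A.2 bound $|\nabla R|$ below outside small neighbourhoods of $\pm w_S$. The flow enters one of them in bounded time. There $R$ is strongly convex, so the flow converges exponentially. Proposition 4.1 identifies the limit. This proves part 2.

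For part 3, Lemma A.1(c) gives a gap in $F$ between $w_P$ and $w_S$ when $\Delta_0\le0$. Since $|w_S|>|w_P|$, the gap in $F-\mu|w|^2$ is at least as large. Both gaps persist near such parameters, and they transfer to $R$ and to $\epsilon_g$ by Lemma A.2 and the convergence $\ell\to\ell_0$. ∎

## Appendix D: Proof of Corollary 5.2

By (3), $\partial_\omega\Delta_0>0$ and $\partial_\mu\Delta_0>\frac12$. Moreover $\Delta_0(0,0)<0<\Delta_0(1,0)$, and $\Delta_0>0$ at $\mu=2P$. These inequalities pass to $\Delta$ for small $\rho$ and $\tau$, so $\omega_{\rm d}$ is well defined.

The derivative of $\tau\mapsto\Delta(\omega,\Lambda\tau,\tau)$ is $\Lambda\partial_\mu\Delta+\partial_\tau\Delta$. For large $\Lambda$ it is positive on $[0,2P/\Lambda]$, which gives part 1. The implicit function theorem at $(\omega_{\rm d},0)$ gives part 2.

For part 3, put $N=\mathbb E|\nabla\ell|^2$ and expand (4) at $\tau=0$. The terms containing $Z$ contribute $\kappa Z/2=\tau N/(2\kappa)$, and the proximal shift contributes $-VN$. Thus
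$$\partial_\tau\Phi|_{\tau=0}=-\frac N{2\kappa}.$$
As $\rho\to0$ this tends to $-N/(4k)$, with $N$ computed from $\ell_0$. By the envelope theorem, the limit of $\partial_\tau\Delta$ is the derivative of $-N/(4k)$ at $X=0$ along the curve on which $F$ is minimal in $M$.

All these quantities are smooth in $(X,M,1/P)$, so we may set $1/P=0$. Then $z=\theta u+\sqrt Ma$. At $\mu=0$ the curve and the curvature are
$$M=B-\tfrac{2\nu+5}2X,\qquad k=5B-\tfrac{8\nu+25}2X, \tag{14}$$
and $\Delta_0=0$ reads $5B=2\nu(\nu+2)\beta$.

Split $u=(u_0,t)$ along $\mathbf 1$ and $\mathbf 1^\perp$. Put $t_1=\langle t,a\rangle$ and $\tilde M=M-\chi\omega$. Up to $O(\theta^3)$, the component of $\nabla\ell_0$ along $\mathbf 1$ is
$$2u_0\big[\sqrt M(2X-\beta)t_1+\theta(M-\beta|t|^2)\big].$$
Its component in $\mathbf 1^\perp$ is the sum of a part even in $t$,
$$\sqrt M\big[4(\tilde Ma-\beta t_1t)+X\big((4|t|^2+2u_0^2)a+8t_1t\big)\big],$$
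and a part odd in $t$,
$$\theta\big[(4\tilde M-4\beta|t|^2-2\beta u_0^2)t+8Mt_1a\big].$$

These three terms are orthogonal in $L^2$. At $X=0$ they give
$$N=M\big[(16\nu+20)\beta^2+16(M-B)^2\big].$$
At $M=B$, their contributions to $\partial_XN$ are, in order,
$$4B^2-(8\nu+16)\beta B+4\nu(\nu+2)\beta^2,\qquad -(64\nu+128)\beta B,$$
$$64B^2-(64\nu+96)\beta B+\nu(16\nu^2+80\nu+108)\beta^2 .$$
Along (14), the total derivative is therefore
$$N'=68B^2-(136\nu+240)\beta B+(16\nu^3+68\nu^2+56\nu-50)\beta^2 .$$
Hence
$$\frac{d}{dX}\Big(-\frac N{4k}\Big)=-\frac{5N'+(8\nu+25)(8\nu+10)\beta^2}{100B}.$$
Substituting $B=\frac25\nu(\nu+2)\beta$ gives (6). The limit of $\partial_\mu\Delta$ follows from (3). ∎

## Appendix E: Proofs of Theorems 5.3 and 5.4

**Proof of Theorem 5.3.** Nondegeneracy of $w_S$ implies $\beta>0$ and $X_S>0$. With $\mathbf p=0$ the limiting landscape is (2) with $M=0$, and $e_p$ is no longer a special direction.

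On the equator $\{\theta=0\}$, the top eigenvector of $-\nabla^2F$ is now $e_\star$, with a gap of at least $4\nu(\nu+2)\beta$. Its eigenvalue is positive for $r\le r_\infty$. Step 1 of Appendix C applies with $e_\star$ in place of $e_p$, and shows that $|\theta|$ reaches $\delta/2$ within time $C\log d$.

Every $F$-trajectory with $\theta\ne0$ converges to the nondegenerate minimum $\pm w_S$. By Lemma A.2, the flow comes within $C\varepsilon$ of $\pm w_S$ in bounded further time and stays there. Once $\mathbf p$ is restored, $R$ is strongly convex on a fixed ball around $\pm w_S$, so the flow converges to the minimizer in that ball. ∎

**Proof of Theorem 5.4.** The loss is real-analytic and the trajectory is bounded. By Łojasiewicz's theorem it converges to a critical point.

*Arrival near $w_P$.* By Lemma A.1(a), fix $\delta$ so that for $|w|\le2\delta$ the rate $-2\partial_YF$ exceeds $0$, $-2\partial_XF$ and $-2k$ by a constant. Choose $\eta_2$ so small that all $F$-trajectories from
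$$\{|y|=\delta,\ |w-ye_p|\le\eta_2\delta\}$$
come as close as we need to $\pm w_P$ at a common finite time.

For $\varepsilon$ much smaller than $\eta_2$, the gradient bound of Lemma A.2 shows that the cone $|w-ye_p|\le\eta_2|y|$ is invariant while $|y|\le\delta$, and that $|y|$ grows in it. The same bound gives $\|\nabla^2R(0)-\nabla^2F(0)\|\le\varepsilon$. So the top eigenvalue of $-\nabla^2R(0)$ is simple, and its eigenvector lies inside the cone.

As $s\to0$, the rescaled trajectory $w(t)/s$ converges on bounded time intervals to the linearized flow, which almost surely enters the interior of the cone. Hence, with probability tending to one, the flow enters the cone and then comes close to $\pm w_P$.

If $\Delta_0>0$, then $w_P$ is a nondegenerate minimum of $F$, and Lemma A.2 keeps the flow within $\eta$ of it.

*Escape when $\Delta_0<0$.* By Lemmas A.1(c) and A.2, the limit lies near $\pm w_P$ or near $\pm w_S$. The initial points that converge to critical points with a negative Hessian eigenvalue form a null set. This is the center-stable manifold argument of [16], applied to the time-one map. It remains to find a direction of negative curvature at every $w$ near $w_P$.

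Let $m=\alpha^{1/8}$ and $I=\{i:|z_i(w)|>m\}$. By (7),
$$|I|\le j:=Cd\,\alpha^{-1/4}\log\alpha .$$
Note that $j\log(en/j)=o_\alpha(1)\,d$, where $o_\alpha(1)\to0$ as $\alpha\to\infty$. A union bound over sets of size at most $j$ shows that w.h.p. the stacked matrix $(G_i)_{i\in I}$ has least singular value at least $\sqrt d/2$, and that $\sum_{i\in I}|u_i|^2=o_\alpha(1)\,d$.

So there is $v'\perp e_\star,e_p$ with $|v'|=o_\alpha(1)$ and $G_iv'=-u_i$ for all $i\in I$. The direction $e=e_\star+v'$ has $z_i(e)=0$ on $I$.

In $\langle e,\nabla^2R(w)e\rangle$ we may therefore multiply $\nabla^2\ell(z;u)$ by a smooth cutoff equal to $1$ on $|z|\le m$ and $0$ on $|z|\ge2m$. The result is bounded by $Cm^2$. Its increments between $(z,u)$ and $(z',u')$ are at most
$$Cm^3\big(|z-z'|+(1+|u'|)|u-u'|\big).$$
Couple the empirical fields to Gaussian ones using (7), and apply the Cauchy–Schwarz inequality. The empirical quadratic form differs from its Gaussian counterpart by at most $Cm^3\varepsilon_\alpha=o_\alpha(1)$. The contribution of $R-\tilde R$ is $O(m^2\delta_d)$.

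For small $\rho$, large $\alpha$ and $w$ near $w_P$, the Gaussian counterpart is close to $\langle e_\star,\nabla^2F(w_P)e_\star\rangle=2\Delta_0<0$. So the limit almost surely lies near $\pm w_S$. ∎

## References

[1] H. Cui, F. Behrens, F. Krzakala, L. Zdeborová. A phase transition between positional and semantic learning in a solvable model of dot-product attention. arXiv:2402.03902.

[2] I. Lavie, K. Fischer, A. Lekov, F. Van Maele, Z. Ringel, M. Helias. Phase transitions in attention: a Bayesian theory of copy head emergence. arXiv:2606.12058.

[3] L. Catteau, O. Duranthon, L. Zdeborová. Attention head specialization: phase transitions in sample complexity. arXiv:2611.26228.

[4] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.

[5] L. Arnaboldi, B. Loureiro, L. Stephan, F. Krzakala, L. Zdeborová. Asymptotics of SGD in sequence-single index models and single-layer attention networks. arXiv:2506.02651.

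[6] S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, P. Urbani, L. Zdeborová. Complex dynamics in simple neural networks: understanding gradient flow in phase retrieval. NeurIPS, 2020.

[7] A. Montanari, Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434.

[8] F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, M. Mondelli. Full-batch gradient descent outperforms one-pass SGD: sample complexity separation in single-index learning. arXiv:2602.02431.

[9] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.

[10] A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. Preprint, 2022.

[11] M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Transactions on Information Theory*, 2012.

[12] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 2014.

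[13] Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Mathematical Programming*, 2019.

[14] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Information and Inference*, 2020.

[15] C. Gerbelot, R. Berthier. Graph-based approximate message passing iterations. *Information and Inference*, 2023.

[16] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 2019.
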